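# Sharp Constants for Matching Under Metric Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much cost a trusted server must give up when it matches $n$ private points to $n$ public points in $\mathbb R^d$ under metric privacy. Hu, Nguyen and Rahimian bounded the expected excess cost by $2n\min\{d,\log n\}/\varepsilon$ and proved that this order is correct. We find the leading constant on both sides of their threshold $d\approx\log n$. The optimum is $(1+o(1))\,nd/\varepsilon$ when $1\ll d\ll\log n$, and $(\sqrt2+o(1))\,n\log n/\varepsilon$ when $d\gg\log n\gg1$. Their guarantee can therefore be improved by a factor of $2$ in low dimension and $\sqrt2$ in high dimension, and by no more. Both improvements use new mechanisms. We also show that Gumbel matching, with its constant $2$, is asymptotically optimal among mechanisms that see only the cost matrix.

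## 1 Introduction

A minimum-cost matching carries information about the points from which it was computed. Metric privacy [5] limits this disclosure: moving the private points by a total distance $r$ may change the probability of an output by a factor of at most $e^{\varepsilon r}$.

Hu, Nguyen and Rahimian [11] studied the price of this requirement in Euclidean space. They obtained expected excess cost $2nd/\varepsilon$ by adding Laplace noise to the points, and $2n\log n/\varepsilon$ by adding Gumbel noise to the edges. Their lower bound has the same order, with a constant of at most $1/144$.

This work asks how far those two guarantees can be lowered. Writing $\mathcal R$ for the best worst-case expected excess cost, we prove

$$
\mathcal R=
\begin{cases}
(1+o(1))\,nd/\varepsilon, & d\to\infty,\ \ d/\log n\to0,\\[2pt]
(\sqrt2+o(1))\,n\log n/\varepsilon, & n\to\infty,\ \ d/\log n\to\infty.
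\end{cases}
\tag{1}
$$

Existing tools stop short of (1) for two reasons. First, Laplace noise is optimal for reconstructing a point [14], but a noisy dataset can have a larger optimal matching cost than the true one. The standard analysis therefore pays for the noise twice. Second, the exponential mechanism [17] and Gumbel matching reserve half of the privacy budget for changes in a normalizing constant.

In low dimension, we replace the dataset by a nearby one with the same prior distribution, so that the optimal cost is unchanged on average. Posterior sampling does this but doubles the mean squared error. We avoid the doubling by representing each point by a positive operator in place of a noise density. The construction borrows from quantum information, but the resulting mechanism is an ordinary randomized map.

In high dimension, we use the fact that two independent, identically distributed points in a Euclidean ball of radius $r$ have mean distance at most $\sqrt2r$. This lets a single point choose a partner with less noise than the exponential mechanism uses. Private prices and a lower bound on the permanent then combine the individual choices into a perfect matching.

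The contributions are as follows.

- We give mechanisms with excess cost at most $n(d+3\sqrt d)/\varepsilon$ and $(\sqrt2+o(1))\,n\log n/\varepsilon$, both valid in every dimension.
- We construct instances showing that neither leading constant can be reduced.
- We prove that a mechanism that sees only the cost matrix cannot improve on the constant $2$ of Gumbel matching.

Appendix A discusses earlier work and the sources of our tools.

## 2 Problem Setup and Privacy Preliminaries

**Matching.** We use the model of [11]. The points $X=(x_i)_{i=1}^n$ are private, the points $Y=(y_j)_{j=1}^n$ are public, and $n\ge2$. Norms on $\mathbb R^d$ are Euclidean and logarithms are natural. For $\sigma\in S_n$, put

$$
u_X(\sigma)=\sum_i\|x_i-y_{\sigma(i)}\|,\qquad \operatorname{OPT}(X)=\min_\sigma u_X(\sigma),\qquad \operatorname{err}_X(\sigma)=u_X(\sigma)-\operatorname{OPT}(X).
$$

**Metric privacy.** Let $D(X,X')=\sum_i\|x_i-x_i'\|$. A mechanism $M$, which may depend on $Y$, is $\varepsilon D$-private if

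$$\Pr[M(X)\in A]\le e^{\varepsilon D(X,X')}\Pr[M(X')\in A]$$

for all $X,X'\in(\mathbb R^d)^n$ and all events $A$. Budgets add under adaptive composition, and post-processing preserves privacy. The quantity in (1) is

$$
\mathcal R=\mathcal R(n,d,\varepsilon)=\sup_Y\ \inf_{M}\ \sup_X\ \mathbb E\operatorname{err}_X(M(X)),
$$

where $M$ ranges over $\varepsilon D$-private mechanisms. Rescaling all points gives $\mathcal R(n,d,\varepsilon)=\mathcal R(n,d,1)/\varepsilon$. We therefore take $\varepsilon=1$ in constructions and proofs.

**Exponential mechanism.** Suppose $f_X(\omega)$ is $1$-Lipschitz in $X$ with respect to $D$. Sampling $\omega$ with density proportional to $e^{-\delta f_X(\omega)}$, relative to a public measure, is $2\delta D$-private [17].

## 3 Matching Mechanisms

### 3.1 Square-Root Resampling

Put $m=\sqrt{6(d+1)}$ and $c=d+m+1$. Consider the orthonormal basis of Hermite functions in $L^2(\mathbb R^d;\mathbb C)$, scaled so that the function of degree zero is proportional to $e^{-\|z\|^2/(4c)}$. Let $\mathcal H_k$ be the span of those of total degree $k$. Define the positive operator $\rho$ to act on $\mathcal H_k$ as multiplication by

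$$
\lambda_k=(m+1)\int_0^1s^k(1-s)^{d+m}\,ds. \tag{2}
$$

This operator has trace one. With the translations $(U_x\phi)(z)=\phi(z-x)$, represent a point by $\rho_x=U_x\rho U_x^*$ and a dataset by $\rho_X=\bigotimes_i\rho_{x_i}$.

Let $\mu$ be a public, finitely supported distribution on datasets, and put $S=(\sum_X\mu(X)\rho_X)^{1/2}$. There are unique bounded positive operators $\Lambda_{X'}$, indexed by the support of $\mu$, such that $S\Lambda_{X'}S=\mu(X')\rho_{X'}$. They sum to the identity. On any input $X$, whether or not it lies in the support, output $X'$ with probability

$$\operatorname{tr}(\Lambda_{X'}\rho_X). \tag{3}$$

**Proposition 1.** *The mechanism (3) is $D$-private. If $X\sim\mu$, then $X'\sim\mu$, and $\mathbb E\|x_i-x_i'\|^2\le(d+3\sqrt d)^2$ for every $i$.*

We return an optimal matching for $X'$. A minimax argument removes the prior.

**Theorem 2.** *For all $n,d$ and $\varepsilon$,*
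$$\mathcal R\le\frac{n(d+3\sqrt d)}{\varepsilon}.$$

Appendix B.1 contains both proofs.

### 3.2 Envelope Matching

Fix $\delta\in(0,1/4)$, put $\beta=(1-\delta)/\sqrt2$, and let $t$ be a large constant depending only on $\delta$. For a price vector $b\in\mathbb R^n$, define

$$
g_j(z)=-\beta\sqrt{\|z-y_j\|^2+t^4},\qquad F_b(z)=\log\sum_je^{g_j(z)+b_j},\qquad p_j(z)=e^{g_j(z)+b_j-F_b(z)}.
$$

The probabilities $p_j$ can change too quickly to be $D$-private. We first move the input by a proximal step, and then pass to the smallest majorant with a $1$-Lipschitz logarithm:

$$
T(x)=\arg\min_z\Big\{F_b(z)+\frac{\|z-x\|^2}{2t}\Big\},\qquad P_j=p_j\circ T,\qquad q_j(x)=\sup_{x'}P_j(x')e^{-\|x-x'\|}. \tag{4}
$$

These functions all depend on $b$. Let $d_H$ denote Hamming distance on $[n]^n$, and put $B=\beta^{-1}n\log n+4nt^2$. The mechanism has three steps.

1. **Prices.** Sample $b$ from the hyperplane $\sum_jb_j=0$ with density proportional to $e^{-\delta\Phi_X(b)}$, where
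$$\Phi_X(b)=\sum_i\min_z\Big\{F_b(z)+\frac{\|z-x_i\|^2}{2t}\Big\}.$$
2. **Proposals.** Sample $J\in[n]^n$ with probability proportional to $e^{-H_X(J)}\prod_iq_{J_i}(x_i)$, where
$$H_X(J)=\min_{\sigma\in S_n}\big\{\delta(\operatorname{err}_X(\sigma)-B)_++\delta^{-3}d_H(\sigma,J)\big\}.$$
3. **Repair.** Output $\widehat\sigma\in S_n$ with probability proportional to $e^{-\delta u_X(\widehat\sigma)}\,n^{-d_H(\widehat\sigma,J)}$.

The saving comes from Step 2, whose normalizing constant turns out to be almost insensitive to each private point.

**Theorem 3.** *For every $\alpha>0$ there is a constant $C_\alpha$ such that, for all $n,d$ and $\varepsilon$,*
$$\mathcal R\le\frac{(\sqrt2+\alpha)\,n\log n+C_\alpha n}{\varepsilon}.$$

Appendix B.2 contains the proof.

## 4 Privacy Lower Bounds

The next two theorems apply to every private mechanism.

**Theorem 4.** *For all $n,d$ and $\varepsilon$,*
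$$\mathcal R\ge\frac n\varepsilon\Big(d-1-6d\,n^{-1/(2d+4)}\Big).$$

**Theorem 5.** *For $n\ge3$ and $d\ge4\log n$,*
$$\mathcal R\ge\sqrt2\left(1-2\sqrt{\frac{\log n}{d}}-O\Big(\frac{\log\log n}{\log n}\Big)\right)\frac{n\log n}{\varepsilon}.$$

Both constructions place $Y$ on a sphere. For Theorem 4, the private points are uniform on that sphere, and integration by parts shows that each must on average be matched at distance nearly $d/\varepsilon$. For Theorem 5, the public points are nearly orthogonal and most private points coincide with public ones. The remaining private points sit at the center. They leave enough public points unclaimed that no individual's partner can be deduced from the others.

Appendix B.3 gives the details. Theorems 2–5 together prove (1).

## 5 Extensions

**Mechanisms that see only the costs.** Call a mechanism *cost-based* if it is a single randomized function of the matrix $(\|x_i-y_j\|)_{ij}$ that is $\varepsilon D$-private for every $Y$. The distance-vector and Gumbel mechanisms of [11] are cost-based.

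**Theorem 6.** *If $d\ge n+2$, every cost-based mechanism has an instance with expected excess cost at least $(2-o(1))\,n\log n/\varepsilon$ as $n\to\infty$.*

Gumbel matching is thus asymptotically optimal in this class, and Theorem 3 must use the geometry of $Y$. Appendix B.4 contains the proof.

**Two private datasets.** The proof of Theorem 2 uses only that each $u_X(\sigma)$ is $1$-Lipschitz in the private points. Applying it to all $2n$ points gives excess cost $2n(d+3\sqrt d)/\varepsilon$ when $Y$ is also private. The corresponding bound in [11] is $4nd/\varepsilon$.

## 6 Discussion

The two factors of $2$ in [11] have different causes. The low-dimensional one can be removed entirely. In the high-dimensional one, a factor $\sqrt2$ is forced by the ratio between the edge length and the radius of a large regular simplex.

Our upper bounds are information-theoretic. Both mechanisms need a trusted server, we do not claim that either runs in polynomial time, and $C_\alpha$ is very large. We have not determined the exact constant when $d$ is fixed or proportional to $\log n$.

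**AI use statement.** An AI system produced this paper, including its proofs.

## Appendix A: Related Work

### A.1 Metric Privacy and Matching

The closest work is [11], which introduced this problem and determined its order. Sealfon [18] and Imola, Pagh and Retschmeier [12] treat matching with private edge weights. Boedihardjo, Strohmer and Vershynin [3] characterize metric-private reconstruction up to constant factors in broad classes of spaces. Koufogiannis, Han and Pappas [14] prove exact optimality of Laplace noise for reconstruction, and Theorem 4 is a counterpart for matching. Theorem 5 sharpens the packing arguments of [8, 11]. Private prices were used to coordinate allocations in [10].

### A.2 Selection and Envelopes

Permute-and-flip [16] improves on the exponential mechanism, but like it depends only on the scores. Distance-discounted envelopes of likelihoods appear in the extension theorem of Borgs et al. [4] and in the query-release mechanism of Fitzsimons [6]. Both pay a factor of two for normalization. Lemma 9 is what lets us avoid that payment. Our estimate for sampled prices is the standard one for log-concave distributions (see [13]).

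### A.3 Operator Methods

The rule (3) is the square-root, or "pretty good", measurement of Belavkin and of Hausladen and Wootters [9]. Lemma 7 is a metric version of quantum differential privacy [19]. Inequality (6) is Kittaneh's form of the Araki–Yamagami inequality [1], and (7) is an uncertainty relation of the type studied by Luo [15]. The doubling of mean squared error under posterior sampling is familiar from the perception–distortion tradeoff [2].

## Appendix B: Proofs of Results

### B.1 Square-Root Resampling

We use two standard facts about Hermite functions.

- For a unit vector $v$, the operator $a_v=\langle v,z\rangle/(2\sqrt c)+\sqrt c\,\partial_v$ annihilates $\mathcal H_0$ and maps $\mathcal H_{k+1}$ to $\mathcal H_k$ with norm $\sqrt{k+1}$. Moreover, $\partial_v=(a_v-a_v^*)/(2\sqrt c)$.
- A basis function $\phi$ of degree $k$ in coordinate $\ell$ satisfies $\|z_\ell\phi\|^2=c(2k+1)$, $\|\partial_\ell\phi\|^2=(2k+1)/(4c)$ and $\langle\phi,\partial_\ell\phi\rangle=0$.

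By (2), $\rho$ is the expected projection onto a random basis function. To draw that function, sample $s$ with density $(m+1)(1-s)^m$, and then sample the $d$ degrees independently with law $(1-s)s^k$. Hence $\operatorname{tr}\rho=1$, and each degree has mean $\mathbb E[s/(1-s)]=1/m$. With $\kappa=1+2/m$, the Hilbert–Schmidt norms satisfy

$$
\|z_\ell\,\rho^{1/2}\|_{\rm HS}^2=c\kappa,\qquad \|\partial_\ell\,\rho^{1/2}\|_{\rm HS}^2=\frac{\kappa}{4c}. \tag{5}
$$

**Lemma 7.** *For all $x,x'\in\mathbb R^d$, we have $\rho_x\preceq e^{\|x-x'\|}\rho_{x'}$.*

*Proof.* The beta integral (2) gives $\lambda_{k+1}/\lambda_k=(k+1)/(k+1+c)$. Therefore

$$\frac{(k+1)(\lambda_k-\lambda_{k+1})^2}{\lambda_k\lambda_{k+1}}=\frac{c^2}{k+1+c}\le c.$$

Fix a Schwartz function $\phi$ and let $f(x)=\langle\phi,\rho_x\phi\rangle$. Write $\psi=U_x^*\phi=\sum_k\psi_k$ with $\psi_k\in\mathcal H_k$, so that $f(x)=\sum_k\lambda_k\|\psi_k\|^2$. For a unit vector $v$,

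$$
\partial_vf(x)=2\operatorname{Re}\langle\partial_v\psi,\rho\psi\rangle=\frac1{\sqrt c}\sum_k(\lambda_k-\lambda_{k+1})\operatorname{Re}\langle a_v\psi_{k+1},\psi_k\rangle.
$$

It follows that

$$|\partial_vf(x)|\le\sum_k\sqrt{\lambda_k\lambda_{k+1}}\,\|\psi_k\|\,\|\psi_{k+1}\|\le f(x).$$

Integrating along a segment gives $f(x)\le e^{\|x-x'\|}f(x')$. Schwartz functions are dense, which proves the lemma. ∎

**Proof of Proposition 1.** Let $\mathcal H=L^2(\mathbb R^{nd})$, and let $\rho_{\mathbf 0}=\rho^{\otimes n}$. Let $\mathcal K$ be the direct sum of one copy of $\mathcal H$ for each $X$ in the support of $\mu$, with coordinate projections $\Pi_X$. Define the Hilbert–Schmidt operator $A:\mathcal K\to\mathcal H$ to act on copy $X$ as $\sqrt{\mu(X)}\,U_X\rho_{\mathbf 0}^{1/2}$. Then $A\Pi_XA^*=\mu(X)\rho_X$ and $AA^*=S^2$.

Every $\lambda_k$ is positive, so $S$ is injective with dense range. The polar decomposition therefore has the form $A=SV$ with $VV^*=I$, and $|A|:=(A^*A)^{1/2}=V^*A$. The operators $\Lambda_{X'}=V\Pi_{X'}V^*$ are positive, sum to $I$, and are the unique solutions of $S\Lambda_{X'}S=\mu(X')\rho_{X'}$. Thus (3) is a probability distribution.

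*Privacy.* Tensor products preserve the order of positive operators, so Lemma 7 gives $\rho_X\preceq e^{D(X,Z)}\rho_Z$ for all datasets $X,Z$. Taking the trace against $\Lambda_{X'}$ proves privacy.

*Distribution of the output.* If $X\sim\mu$, the pair $(X,X')$ has probability

$$\mu(X)\operatorname{tr}(\Lambda_{X'}\rho_X)=\big\|\Pi_{X'}|A|\Pi_X\big\|_{\rm HS}^2.$$

This is symmetric in $X$ and $X'$, so $X'\sim\mu$.

*Distance.* Any Hilbert–Schmidt operators $A,\widetilde A$ satisfy

$$
\big\||A|-|\widetilde A|\big\|_{\rm HS}^2+\big\||A^*|-|\widetilde A^*|\big\|_{\rm HS}^2\le2\|A-\widetilde A\|_{\rm HS}^2. \tag{6}
$$

Indeed, self-adjoint operators with eigenpairs $(\alpha_i,e_i)$ and $(\alpha_j',e_j')$ have squared distance $\sum_{i,j}(\alpha_i-\alpha_j')^2|\langle e_i,e_j'\rangle|^2$. Taking absolute values of the eigenvalues cannot increase this sum. Applying this to $\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$ and its analogue for $\widetilde A$ gives (6).

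Fix one of the $nd$ scalar coordinates $\ell$, and let $\theta>0$. Let $W$ be multiplication by $e^{\mathrm i\theta z_\ell}$ on $\mathcal H$. Put $G=\sum_Xe^{\mathrm i\theta X_\ell}\Pi_X$ and $\widetilde A=WAG^*$. We estimate the three terms of (6).

First, $|\widetilde A|=G|A|G^*$, so the first term equals $\mathbb E|1-e^{\mathrm i\theta(X_\ell'-X_\ell)}|^2$.

Next, $e^{-\mathrm i\theta X_\ell}WU_X=U_XW$. By (5),

$$\|A-\widetilde A\|_{\rm HS}^2=\|(I-W)\rho_{\mathbf 0}^{1/2}\|_{\rm HS}^2\le\theta^2c\kappa.$$

Finally, $|A^*|=S$ and $|\widetilde A^*|=\widetilde S:=WSW^*$. The self-adjoint operator $\mathsf P=-\mathrm i\partial_\ell$ commutes with translations. Since $S=AV^*$ and $A=SV$, the Hermite facts and (5) give

$$\langle S,\mathsf PS\rangle_{\rm HS}=0,\qquad \|\mathsf PS\|_{\rm HS}^2=\|\mathsf PA\|_{\rm HS}^2=\frac\kappa{4c}.$$

Because $W^*\mathsf PW=\mathsf P+\theta$, the corresponding values for $\widetilde S$ are $\theta$ and $\kappa/(4c)+\theta^2$. Hence

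$$
\theta=\langle\widetilde S-S,\mathsf P\widetilde S\rangle_{\rm HS}+\langle\mathsf PS,\widetilde S-S\rangle_{\rm HS}\le2\|\widetilde S-S\|_{\rm HS}\sqrt{\frac\kappa{4c}+\theta^2}. \tag{7}
$$

Substitute the three estimates into (6), divide by $\theta^2$, and let $\theta\to0$. Using $1/\kappa\ge1-2/m$, we obtain

$$
\mathbb E(X_\ell'-X_\ell)^2\le2c\kappa-\frac c\kappa\le c\Big(1+\frac6m\Big)=\big(\sqrt{d+1}+\sqrt6\big)^2\le(\sqrt d+3)^2.
$$

Summing over the $d$ coordinates of point $i$ completes the proof. ∎

**Proof of Theorem 2.** Fix $Y$ and $\mu$, and let $\widehat\sigma$ be optimal for $X'$. Then $u_X(\widehat\sigma)\le\operatorname{OPT}(X')+D(X,X')$. Since $X$ and $X'$ have the same law,

$$\mathbb E\operatorname{err}_X(\widehat\sigma)\le\mathbb E\,D(X,X')\le n(d+3\sqrt d).$$

View a mechanism as a map from datasets to probability vectors on $S_n$. The private mechanisms form a convex set that is compact in the product topology. The expected error at each input is a continuous linear function on this set.

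By the minimax theorem, for every finite set of inputs some private mechanism meets the displayed bound at each of them. By compactness, one private mechanism meets it at all inputs. ∎

### B.2 Envelope Matching

Each $g_j$ is $\beta$-Lipschitz and satisfies $-t^{-2}I\preceq\nabla^2g_j\preceq0$. In the next two lemmas, $b$ is fixed and $F=F_b$.

**Lemma 8.** *If $z_1,\dots,z_n$ lie in a ball of radius $r$, then $\sum_jp_j(z_j)\le e^{\sqrt2\beta r}$.*

*Proof.* Let $Z=\sum_jp_j(z_j)$ and $\pi_j=p_j(z_j)/Z$. Draw $j,k$ independently from $\pi$. Jensen's inequality, applied for each fixed $k$, gives

$$0\ge\mathbb E\log\frac{p_j(z_k)}{\pi_j}=\log Z+\mathbb E[g_j(z_k)-g_j(z_j)]+\mathbb E[F(z_j)-F(z_k)].$$

The last term vanishes. Thus $\log Z\le\beta\,\mathbb E\|z_j-z_k\|$. Finally, $\mathbb E\|z_j-z_k\|^2=2\,\mathbb E\|z_j-\mathbb Ez_j\|^2\le2r^2$. ∎

**Lemma 9.** *Let $\gamma\in(0,1)$. If $t$ is large enough in terms of $\delta$ and $\gamma$ alone, then the functions in (4) satisfy:*

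1. *$\|T(x)-x\|\le t$, $q_j\ge P_j$, and $\log q_j$ is $1$-Lipschitz;*
2. *$\sum_jq_j\le2$;*
3. *$\sum_jw_jq_j$ is $\gamma$-Lipschitz for every $w\in[0,1]^n$.*

*Proof.* Assume $t\ge2/\delta$ and put $L=(1-1/t)^{-1}$. Then $L\le2$ and $\sqrt2\beta L\le1-\delta/2$.

Let $\Sigma(z)$ be the covariance matrix of $\nabla g_j(z)$ for $j\sim p(z)$. Differentiation gives $\nabla^2F\succeq\Sigma-t^{-2}I$. The objective defining $T$ is therefore strongly convex, and $T$ is the smooth inverse of $z\mapsto z+t\nabla F(z)$. Part 1 follows from $\|\nabla F\|\le\beta$ and the definition of $q_j$.

*The proximal step.* Fix $x$ and put $z=T(x)$. For $x'\ne x$, write $r=\|x'-x\|$ and $h=T(x')-z$. Then

$$
r\|h\|\ge\langle h,x'-x\rangle\ge\Big(1-\frac1t\Big)\|h\|^2+t\int_0^1h^\top\Sigma(z+sh)h\,ds.
$$

In particular, $T$ is $L$-Lipschitz. Since $\log p_j$ is $2\beta$-Lipschitz, $\log P_j$ is $2$-Lipschitz, and $p_j(z+sh)\ge e^{-2r}p_j(z)$ for $s\in[0,1]$. A variance is a minimum of weighted sums of squares, so $\Sigma(z+sh)\succeq e^{-2r}\Sigma(z)$. The vector $\xi=h/r$ thus satisfies

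$$\|\xi\|\le L,\qquad \xi^\top\Sigma(z)\,\xi\le2e^{2r}/t. \tag{8}$$

*Distant points.* By Lemma 8, $\sum_j\sup_{\|x'-x\|\le r}P_j(x')\le e^{(1-\delta/2)r}$. For a large integer $K=K(\delta,\gamma)$, it follows that

$$
\sum_j\sup_{\|x'-x\|\ge K}P_j(x')e^{-\|x'-x\|}\le\sum_{k\ge K}e^{-k}e^{(1-\delta/2)(k+1)}\le\frac\gamma8. \tag{9}
$$

*Nearby points.* Put $\tau=(2e^{2K}/t)^{1/2}$, $v_j=\nabla g_j(z)$ and $\bar v=\nabla F(z)=\sum_jP_j(x)v_j$. Let $\Pi$ project onto the eigenvectors of $\Sigma(z)$ with eigenvalue at most $\tau$.

Call $j$ *bad* if $P_j(x')e^{-r}>P_j(x)$ for some $x'$ with $0<r\le K$. For such an $x'$, concavity of $g_j$ and the Hessian bound on $F$ give

$$r<\log p_j(z+h)-\log p_j(z)\le\langle v_j-\bar v,h\rangle+\frac{\|h\|^2}{2t^2}.$$

Thus $\langle v_j-\bar v,\xi\rangle\ge1-2K/t^2$. By (8), $\|(I-\Pi)\xi\|^2\le\tau$, and so

$$L\,\|\Pi(v_j-\bar v)\|\ge1-2K/t^2-2\sqrt\tau.$$

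For large $t$, this forces $\|\Pi(v_j-\bar v)\|^2\ge3/4$. On the other hand,

$$\tfrac12\ge\|\Pi v_j\|^2\ge\|\Pi(v_j-\bar v)\|^2+2\langle v_j-\bar v,\Pi\bar v\rangle.$$

Every bad $j$ therefore has $\langle v_j-\bar v,\Pi\bar v\rangle\le-1/8$. For $j\sim P(x)$, this inner product has second moment at most $\tau\|\bar v\|^2\le\tau/2$. Chebyshev's inequality gives $\sum_{j\text{ bad}}P_j(x)\le32\tau$.

*Conclusion.* Let $\mathcal I=\{j:q_j(x)>P_j(x)\}$. For $j\in\mathcal I$, either $q_j(x)$ equals its term in (9), or $j$ is bad and $q_j(x)\le e^KP_j(x)$. For large $t$,

$$\sum_{j\in\mathcal I}q_j(x)\le\gamma/8+32e^K\tau\le\gamma/4.$$

This proves part 2.

The $q_j$ are Lipschitz, so they are all differentiable at almost every $x$. Fix such a point. If $j\notin\mathcal I$, the nonnegative function $q_j-P_j$ vanishes at $x$, so $\nabla q_j=\nabla P_j$ there. If $j\in\mathcal I$, then $\|\nabla q_j-\nabla P_j\|\le3q_j$.

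The derivative of $\sum_jw_jP_j$ in a unit direction is $\sum_jw_jP_j\langle v_j-\bar v,\xi\rangle$, where $\xi$ is the corresponding derivative of $T$. By Cauchy–Schwarz and the limit $r\to0$ of (8), its absolute value is at most $\tau$. Hence $\|\nabla\sum_jw_jq_j\|\le\tau+3\gamma/4\le\gamma$ almost everywhere, which proves part 3. ∎

**Proof of Theorem 3.** Put $\eta=\delta^{-3}$, and choose $t$ from Lemma 9 with $\gamma=\delta e^{-\eta}$.

*Privacy.* Both $\Phi_X(b)$ and $u_X(\sigma)$ are $1$-Lipschitz in $X$. Steps 1 and 3 therefore each use budget $2\delta$.

For Step 2, fix $b$ and move one point $x_i$ by distance $r$. Each $H_X(J)$ changes by at most $2\delta r$, so the logarithm of each unnormalized weight changes by at most $(1+2\delta)r$. The change in $H$ also alters the logarithm of the normalizing constant by at most $2\delta r$.

With $H$ held fixed, the normalizing constant is proportional to $\sum_jw_jq_j(x_i)$. Changing $J_i$ changes $H$ by at most $\eta$, so we may take $w\in[e^{-\eta},1]^n$. By Lemma 9, this sum is at least $e^{-\eta}$ and is $\gamma$-Lipschitz. Its logarithm is therefore $\delta$-Lipschitz.

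Moving points one at a time shows that Step 2 uses budget $1+5\delta$. The whole mechanism is $(1+9\delta)D$-private.

*Prices.* The function $F_b(z)+\|z\|^2/(2t^2)$ is jointly convex in $(b,z)$, being a log-sum-exp of convex functions. Hence so is $F_b(z)+\|z-x_i\|^2/(2t)$, and partial minimization shows that $\Phi_X$ is convex. It differs from $n\max_jb_j$ by a bounded function of $b$, so Step 1 is well defined and $\Phi_X$ has a minimizer $b^*$ on the hyperplane.

Let $\Delta=\Phi_X(b)-\Phi_X(b^*)$. Convexity and integration by parts give

$$\mathbb E\Delta\le\mathbb E\langle\nabla\Phi_X(b),b-b^*\rangle=(n-1)/\delta.$$

*Proposals.* Gurvits's form of the van der Waerden inequality [7] states that every nonnegative $n\times n$ matrix $Q$ satisfies

$$\operatorname{per}Q\ge\frac{n!}{n^n}\ \inf_{\sum_ja_j=0}\ \prod_i\sum_jQ_{ij}e^{a_j}.$$

Take $z_i=T(x_i)$ and $Q_{ij}=p_j(z_i)$. The logarithm of the product is

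$$\sum_i\big[F_{b+a}(z_i)-F_b(z_i)\big]\ge\Phi_X(b+a)-\Phi_X(b)\ge-\Delta.$$

Thus $\operatorname{per}Q\ge e^{-n-\Delta}$.

The term of this permanent indexed by $\sigma$ is proportional to $\exp\sum_ig_{\sigma(i)}(z_i)$. Also, $g_j(z_i)$ is within $2\beta t^2$ of $-\beta\|x_i-y_j\|$. A matching with error above $B$ therefore contributes at most $n^{-n}$ times as much as an optimal one. It follows that matchings with error at most $B$ account for at least half of the permanent.

These matchings have $H_X=0$, and $q_j\ge P_j$. The normalizing constant in Step 2 is therefore at least $\frac12e^{-n-\Delta}$. Part 2 of Lemma 9 now gives

$$\mathbb E\big[e^{H_X(J)}\mid b\big]\le2^{n+1}e^{n+\Delta}.$$

By Jensen's inequality, $\mathbb EH_X(J)\le3n+n/\delta\le2n/\delta$.

*Repair.* Let $\sigma_0$ attain the minimum defining $H=H_X(J)$. Then $\operatorname{err}_X(\sigma_0)\le B+H/\delta$ and $d_H(\sigma_0,J)\le\delta^3H$. Since $\sum_\sigma n^{-d_H(\sigma,J)}\le2^n$,

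$$\mathbb E\big[e^{\delta u_X(\widehat\sigma)}\mid J\big]\le2^n\,e^{\delta u_X(\sigma_0)}\,n^{d_H(\sigma_0,J)}.$$

Applying Jensen's inequality again and averaging over $J$ yields

$$
\mathbb E\operatorname{err}_X(\widehat\sigma)\le B+\Big(\frac1\delta+\delta^2\log n\Big)\mathbb EH+\frac n\delta\le\Big(\frac{\sqrt2}{1-\delta}+2\delta\Big)n\log n+\Big(4t^2+\frac3{\delta^2}\Big)n.
$$

Rescaling to budget $\varepsilon$ multiplies this bound by $(1+9\delta)/\varepsilon$. Choosing $\delta$ small in terms of $\alpha$ proves the theorem. ∎

### B.3 Privacy Lower Bounds

**Proof of Theorem 4.** Define $K>0$ by $(3K^2)^{d+2}=n$. The claim is trivial unless $d\ge2$ and $K\ge1$. Consider the sphere of radius $h=Kd$ about the origin, with its uniform probability measure. It has a $(d/K)$-net of size

$$N\le(3K^2)^d=\frac n{9K^4}.$$

Let $\omega_1,\dots,\omega_N$ be the measures of the Voronoi cells of this net. Form $Y$ from $\lfloor n\omega_l\rfloor$ copies of net point $l$, placing any remaining points anywhere on the sphere. Draw the private points independently and uniformly from the sphere.

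To bound the optimum, match private points to copies of their nearest net point while copies last. The expected number left over is at most

$$\sum_l(\sqrt{n\omega_l}+1)\le\sqrt{nN}+N\le\frac n{2K^2}.$$

Each leftover point costs at most $2h$. Hence $\mathbb E\operatorname{OPT}(X)\le2nd/K$.

Now fix a private mechanism and a row $i$. Let $p_j(x)=\Pr[\widehat\sigma(i)=j\mid x_i=x]$. Privacy and independence of the rows imply that $p_j$ is Lipschitz, with $\|\nabla p_j\|\le p_j$ almost everywhere. The spherical gradient and Laplacian of $f_j(x)=\|x-y_j\|^2/2=h^2-\langle x,y_j\rangle$ satisfy

$$\|\nabla f_j\|\le\|x-y_j\|,\qquad \Delta f_j=(d-1)\Big(1-\frac{\|x-y_j\|^2}{2h^2}\Big)\ge(d-1)\Big(1-\frac{\|x-y_j\|}h\Big).$$

Let $\ell=\mathbb E\|x_i-y_{\widehat\sigma(i)}\|$. Integration by parts on the sphere gives

$$(d-1)\Big(1-\frac\ell h\Big)\le\sum_j\int p_j\,\Delta f_j=-\sum_j\int\langle\nabla p_j,\nabla f_j\rangle\le\ell.$$

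Thus $\ell\ge d-1-d/K$. Summing over rows and subtracting the optimum gives expected error at least $n(d-1-3d/K)$. Finally, $3/K\le6n^{-1/(2d+4)}$. ∎

**Proof of Theorem 5.** Put $\zeta=2\sqrt{(\log n)/d}\le1$. Two independent uniform unit vectors have inner product above $\zeta$ with probability at most $e^{-d\zeta^2/2}=n^{-2}$. By a union bound, there are unit vectors $v_1,\dots,v_n$ with pairwise distances at least $\sqrt2(1-\zeta)$. Set

$$h=\log n-2\log\log n,\qquad k=\lceil n/\log n\rceil,\qquad y_j=hv_j.$$

Choose a uniformly random injection $\pi:[n-k]\to[n]$. Put $x_i=y_{\pi(i)}$ for $i\le n-k$, and put the other $k$ private points at the origin. Points at the origin cost $h$ in every matching, so

$$\operatorname{err}_X(\sigma)\ge\sqrt2(1-\zeta)h\cdot\#\{i\le n-k:\sigma(i)\ne\pi(i)\}.$$

Fix a private mechanism $M$ and a row $i\le n-k$, and condition on the other values of $\pi$. Then $\pi(i)$ is uniform on a set $E$ of $k+1$ columns. Let $X^0$ be the dataset obtained by moving $x_i$ to the origin. It does not depend on $\pi(i)$, and $D(X,X^0)=h$. Privacy gives

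$$
\Pr[\widehat\sigma(i)=\pi(i)]\le\frac{e^h}{k+1}\sum_{j\in E}\Pr[M(X^0)(i)=j]\le\frac{e^h}{k+1}\le\frac1{\log n}. \tag{10}
$$

The expected error is therefore at least $\sqrt2(1-\zeta)\,h\,(n-k)(1-1/\log n)$, which implies the claim. ∎

### B.4 Cost-Based Mechanisms

**Proof of Theorem 6.** Keep $h,k,\pi$ from the preceding proof, and let $L$ be large. A cost row is *flat* if every entry is $L$. It has *type $l$* if its $j$th entry is $L-hs_j^l$, where $s_l^l=1$ and $s_j^l=-1$ for $j\ne l$.

We claim that for each $l$ there is a public dataset $Y^l\subset\mathbb R^{n+2}$ with two properties. Each of these $n+1$ rows is the vector of distances from some point to $Y^l$. Moreover, the points for the flat row and for type $l$ are at distance at most $h+1$.

Choose $a\in(h/(h+1),1)$ and $b>0$ with $a^2+2b^2=1$. In an orthonormal basis $e_0,\dots,e_{n+1}$, set

$$y_j=L\big(a\,s_j^l\,e_0+b\,e_j+b\,e_{n+1}\big).$$

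The origin realizes the flat row. To realize type $l'$, take $v=(h/a)e_0$ if $l'=l$, and $v=(h/b)\sum_{j=1}^ns_j^{l'}e_j$ otherwise. In both cases $\langle v,y_j\rangle=Lhs_j^{l'}$. The point $v+\omega e_{n+1}$ has the required distances exactly when

$$\|v\|^2+\omega^2-2Lb\,\omega=h^2.$$

For large $L$ this equation has a real root, which tends to zero as $L\to\infty$. Since $h/a<h+1$, the claim follows.

Now give row $i\le n-k$ type $\pi(i)$, and make the other rows flat. This matrix, and the matrix obtained by flattening row $i$, arise from two datasets at distance at most $h+1$ with the same public dataset $Y^{\pi(i)}$. A cost-based mechanism must therefore satisfy the privacy inequality between the two matrices with factor $e^{h+1}$.

The argument of (10) gives $\Pr[\widehat\sigma(i)=\pi(i)]\le e/\log n$. Each row with $\widehat\sigma(i)\ne\pi(i)$ adds exactly $2h$ to the cost. Some matrix in the family therefore has expected error at least

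$$2h(n-k)(1-e/\log n)=(2-o(1))\,n\log n,$$

and by the claim it comes from a Euclidean instance. ∎
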